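# ALMOST SURE LINEAR CONVERGENCE OF A RANDOMLY DAMPED NEWTON METHOD FOR SINGULAR EQUATIONS AND COMPLEMENTARITY PROBLEMS WITH A STRICTLY CONVEX ANALYTIC POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for equations whose mapping is the gradient of a convex real analytic function. The method takes the exact Newton direction, computes the Armijo stepsize, and multiplies it by a random factor uniformly distributed in $[1-\varepsilon,1]$, where $\varepsilon>0$ may be arbitrarily small. We prove that if a solution exists, then from almost every starting point the iterates converge R-linearly to a solution with probability one. Nothing is assumed about the corank or the order of the singularity. The same holds for complementarity problems and variational inequalities on polyhedra, with the Josephy–Newton direction, provided the analytic potential is strictly convex. For strictly convex polynomial potentials the rate is independent of the coefficients, although it is not explicit and depends on the dimension and the degree. Individual iterations can be arbitrarily inefficient, even near the solution. The proof shows that inefficient iterations expand volume, and therefore cannot be frequent.

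**Key words.** Newton method, singularity, complementarity, convexity, line search, global linear convergence, o-minimal structure.

**AMS subject classifications.** 65H10, 90C25, 90C33, 49M15

## 1. Introduction.

This paper concerns the behavior of Newton's method, with its direction left unchanged, on problems whose solutions may be singular to any order.

Let $F:\mathbf R^n\to\mathbf R^n$ be the gradient of a convex function $f$, which we call the *potential*. We consider the equation

$$F(x)=0 \tag{1.1}$$

and the nonlinear complementarity problem (NCP)

$$F(x)\ge0,\quad x\ge0,\quad \langle F(x),x\rangle=0. \tag{1.2}$$

Both are optimality conditions for

$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega, \tag{1.3}$$

where $\Omega$ is a polyhedron with nonempty interior. A solution $\bar x$ of (1.1) is *singular* if $\det F'(\bar x)=0$.

Our starting point is the work of Izmailov and Solodov [10]. They recall two weaknesses of Newton's method at a singular solution: no rate better than linear can be guaranteed, and the good starting points need not fill a neighborhood. Their remedy is to change the equation. Deflation [16] and the recent corank-one endgame of [13] are other local remedies.

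For the unchanged method, even linear convergence is known only under additional hypotheses. The local results [4, 7, 9, 22] impose nondegeneracy conditions on higher-order terms and apply on starlike sets of starting points. Without such conditions the iterates can be repelled by the solution [8].

Convexity and a line search do not by themselves settle the matter. Newton's method with a line search can converge to a point that is not a solution [17], even for a strictly convex $C^2$ function [11]. The standard global theories assume strong convexity, self-concordance [20], or stability of the Hessian [14], and all three fail at an isolated singular solution of (1.1). Global convergence can be restored by regularizing the direction [21]. Fast rates for regularized methods are known for special classes, such as convex quartics with a definite leading form [19], or under an error bound whose exponent is not too small [15]. To our knowledge, not even convergence of a line-search method with exact Newton directions has been established for general convex polynomials.

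We show that an arbitrarily small random reduction of the Armijo stepsize gives both convergence and a linear rate.

* If $f$ is convex and analytic and (1.1) is solvable, then from almost every starting point the iterates converge R-linearly to a solution with probability one. For (1.2) and (1.3) the same is true if, in addition, $F'$ is nonsingular at some point of $\mathbf R^n$ (Theorem 4.2).
* If $f$ is a strictly convex polynomial, (1.3) is solvable, and $x^0$ is uniformly distributed in a level set, then $f(x^k)-f(\bar x)\le q^k(f(x^0)-f(\bar x))$ with probability at least $1-2^{-k}$. The number $q<1$ does not depend on the coefficients of the problem (Theorem 5.1).
* The latter estimate extends to strictly convex sums of $p$-th powers of Euclidean norms of affine mappings, for every $p>1$ (Theorem 5.2).

There are three limitations. The constant $q$ is not explicit. We do not know whether the random factor or the exceptional set of starting points can be removed. Finally, a potential is required, so nonsymmetric problems are not covered. In particular, we treat (1.2) by linearizing $F$, not through the smooth reformulation of [10].

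The proof has two parts. First, the continuous Newton flow (see [25]) crosses the set where the Armijo stepsize equals a small number $\tau$ in time $O(\tau^{1+\gamma})$, with $\gamma>0$. Thus the discrete step, although short, is much longer than this set is thick. Second, a step of random length from such a thin set expands volume. The iterates stay in a bounded set, so this cannot happen often.

Random relaxation has been used before for steepest descent [23] and for Newton's method on polynomials in one complex variable [26]. Bounding an integrated Jacobian by the number of preimages is a standard device in smooth dynamics. The crossing-time estimate and its combination with this device appear to be new.

We denote the identity by $E$, the Euclidean norm by $\|\cdot\|$, expectation by $\mathbb E$, and the relative interior of a set $Q$ by $\operatorname{ri}Q$. A polyhedron is counted among its own faces. "Almost every" refers to Lebesgue measure.

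## 2. A Randomly Damped Newton Method.

For $x\in\Omega$, let $d(x)$ be the solution of least norm of the subproblem

$$\text{minimize } \langle F(x),d\rangle+\tfrac12\langle F'(x)d,d\rangle\ \text{ subject to } x+d\in\Omega. \tag{2.1}$$

For (1.1) this is the Newton direction. For (1.2) it is the Josephy–Newton direction [12], obtained from the linearized complementarity problem. Put

$$\lambda(x)=-\langle F(x),d(x)\rangle .$$

Fix $\sigma,\varepsilon\in(0,1)$, and let $t(x)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$f(x+td(x))\le f(x)-\sigma t\lambda(x). \tag{2.2}$$

The method is

$$x^{k+1}=x^k+u_k\,t(x^k)\,d(x^k),\quad k=0,1,\dots, \tag{2.3}$$

where the $u_k$ are uniformly distributed in $[1-\varepsilon,1]$ and independent of each other and of $x^0$. By convexity, (2.2) holds for every $t\in[0,t(x)]$, and in particular for the step actually taken.

The following example shows that a linear rate cannot be proved one iteration at a time.

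EXAMPLE 2.1. Let $f(x)=x_1^6+x_2^4+(x_1+x_2)^8$ and $\Omega=\mathbf R^2$. The Hessian is positive definite except at the solution $\bar x=0$. At $x=(\rho,0)$, with $\rho>0$ small,

$$d(x)=(-\rho/5,\ 2\rho/35),\qquad \lambda(x)=\tfrac65\rho^6+\tfrac87\rho^8\le\tfrac65f(x).$$

Since $f(x+td(x))\ge(2t\rho/35)^4$, the unit step increases $f$ by a factor of order $\rho^{-2}$, and descent requires $t=O(\sqrt\rho)$. By convexity, $f(x+td(x))\ge(1-6t/5)f(x)$ for $t\ge0$. Hence even an exact line search only multiplies $f$ by $1-O(\sqrt\rho)$.

We carry out the analysis for a class of potentials larger than the analytic one. A set or function is called *tame* if it is definable in the real field expanded by restricted analytic functions and real powers. This structure is o-minimal and polynomially bounded [18]. Polynomials, powers, and restrictions of analytic functions to closed balls are tame. So is any object defined from tame ones by a first-order formula. A *tame family* is the family of sections of one tame set or function.

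We use three facts. The first two can be found in [5].

**(T1)** A tame function on an open set is $C^3$ outside a relatively closed tame set with empty interior. A tame set with empty interior has measure zero.

**(T2)** The members of a tame family of sets have a bounded number of connected components. The members of a tame family of continuous functions on intervals have a bounded number of intervals of monotonicity.

**(T3)** For every tame family of positive functions on bounded intervals there is $N$ such that each member satisfies $\sup\le N\inf$ on some subinterval of relative length at least $1/N$.

Fact (T3) follows from the preparation theorem [6]. That theorem covers the domain of a tame function $\varphi(z,r)$, $r\in\mathbf R$, by finitely many tame sets, on each of which

$$\varphi(z,r)=\varphi_0(z)\,|r-r_0(z)|^{a}\varphi_1(z,r),\qquad \tfrac12\le\varphi_1\le2,$$

with a constant exponent $a$. By (T2), for each $z$ one of these sets contains an interval that avoids $r_0(z)$ and has relative length bounded below. On the middle third of this interval, $|r-r_0(z)|$ varies by a factor of at most two.

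Define the Bregman distance

$$D(x,v)=f(x+v)-f(x)-\langle F(x),v\rangle .$$

It is convex in $v$ and nondecreasing along rays from $v=0$. Our assumptions are as follows.

**(A1)** The function $f$ is strictly convex and $C^1$ on $\mathbf R^n$, and (1.3) has a solution $\bar x$.

We fix any $f_0>f(\bar x)$ and put $S=\{x\in\Omega\mid f(x)\le f_0\}$. This set is convex, has nonempty interior, and is compact because the solution is unique [24, Section 8].

**(A2)** The restriction of $f$ to every closed ball is tame.

**(A3)** There is $L\ge2$ such that $D(x,\pm2v)\le L\,D(x,v)$ for all $x\in S$ and $v\in S-S$.

Doubling conditions such as (A3) occur in the theory of the Monge–Ampère equation. The second inequality below is a version of the $C^{1,\alpha}$ estimate known there [2].

LEMMA 2.1. *Assume* (A1) *and* (A3)*. Define $m\ge1$ and $\kappa>0$ by $2^m=L$ and $2^{1+\kappa}=2+1/L$. Then for $x\in S$,*

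$$D(x,\theta v)\le L\theta^mD(x,v)\quad\text{if }\theta\ge1,\ \theta v\in S-S, \tag{2.4}$$

$$D(x,\theta v)\le3\theta^{1+\kappa}D(x,v)\quad\text{if }0<\theta\le1,\ x+v\in S. \tag{2.5}$$

*Proof.* If $2^{j-1}\le\theta<2^j$, then $j$ applications of (A3) give
$D(x,\theta v)\le L^jD(x,2^{-j}\theta v)\le L\theta^mD(x,v)$. This is (2.4).

Now let $x,\,x+v\in S$. Expanding the definitions, we obtain

$$D(x+v,-2v)=D(x,-v)+2D(x+v,-v)+D(x,v),$$

$$D(x,2v)=2D(x,v)+D(x+v,v)+D(x+v,-v).$$

The first identity and (A3) give $D(x,v)\le L\,D(x+v,-v)$. The second then gives $D(x,2v)\ge2^{1+\kappa}D(x,v)$. Apply this to $v/2,\dots,v/2^j$, where $2^{-j-1}<\theta\le2^{-j}$. We obtain

$$D(x,\theta v)\le2^{-j(1+\kappa)}D(x,v)\le(2\theta)^{1+\kappa}D(x,v),$$

which implies (2.5). $\square$

## 3. Convergence Analysis.

Throughout this section we assume (A1)–(A3) and write $\Delta(x)=f(x)-f(\bar x)$.

Let $U$ be the set of interior points $x\ne\bar x$ of $S$ such that $f$ is $C^3$ near $x$ and $F'(x)$ is nonsingular. This set is open and tame. Strict convexity makes $F$ injective, so by the constant rank theorem $\det F'$ cannot vanish on an open set. Hence $S\setminus U$ has measure zero, by (T1).

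For $x\in U$, subproblem (2.1) has a unique solution $d=d(x)\ne0$, characterized by

$$\langle F(x)+F'(x)d,\ y-x-d\rangle\ge0\quad\forall\,y\in\Omega. \tag{3.1}$$

Taking $y=x$ gives

$$0<\langle F'(x)d,d\rangle\le\lambda(x). \tag{3.2}$$

An iteration can be inefficient because $t(x)$ is small or because $\lambda(x)/\Delta(x)$ is small. We partition $U$ accordingly. For a face $Q$ of $\Omega$ and $\tau,\mu\in\{1,\frac12,\frac14,\dots\}$, define the *piece*

$$B=B(Q,\tau,\mu)=\Big\{x\in U\ \Big|\ x+d(x)\in\operatorname{ri}Q,\ \ t(x)=\tau,\ \ \frac\mu2<\min\Big\{1,\frac{\lambda(x)}{\Delta(x)}\Big\}\le\mu\Big\}.$$

The condition $t(x)=\tau$ says that (2.2) holds at $\tau$, and that either $\tau=1$ or (2.2) fails at $2\tau$. It involves only the restriction of $f$ to $2S-S$. Regarding $\tau$ and $\mu$ as real parameters, we see that all pieces belong to finitely many tame families.

We shall apply (T2) and (T3) to finitely many families, and we let $N\ge1$ be a common bound for them. The positive constants $c,C,\tau_0,\mu_0$ below depend only on $n,\sigma,L$ and $N$.

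Write the affine hull of $Q$ as $z_Q+W$, where $W$ is a subspace and $z_Q\in W^\perp$. Let $\Pi$ be the orthogonal projector onto $W$, and put

$$\Phi(x)=\Pi F(x)+(E-\Pi)(x-z_Q).$$

For (1.1) we simply have $\Phi=F$. An *arc of duration $T$* in $B$ is a curve $x(s)\in B$, $0\le s\le T$, such that $\Phi(x(s))=e^{-s}\Phi(x(0))$.

LEMMA 3.1. *The mapping $\Phi$ is a $C^2$ diffeomorphism of $U$ onto an open set, and $d=-(\Phi')^{-1}\Phi$ on $B$. Every arc in $B$ satisfies $\dot x=d(x)$. If its duration is $T\le1$ and $\Lambda$ is the maximum of $\lambda$ on it, then any two of its points $y,z$ satisfy*

$$D(y,z-y)\le\langle F(z)-F(y),z-y\rangle\le3T^2\Lambda. \tag{3.3}$$

*Proof.* If $\Phi(y)=\Phi(z)$, then $z-y\in W$ and $F(z)-F(y)\in W^\perp$. Strict convexity gives $y=z$. In the same way, positive definiteness of $F'$ shows that $\Phi'$ is nonsingular on $U$.

For $x\in B$, (3.1) gives $\Pi(F+F'd)=0$, and we also have $(E-\Pi)(x+d-z_Q)=0$. Thus $\Phi+\Phi'd=0$, and it follows that $\dot x=d(x)$ along arcs.

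Put $w=\Phi(x(0))$ and

$$\chi(s)=\langle\Pi w,x(s)\rangle+\langle(E-\Pi)w,F(x(s))\rangle .$$

For $y=x(s_1)$ and $z=x(s_2)$, splitting the inner product along $W$ and $W^\perp$ gives

$$\langle F(z)-F(y),z-y\rangle=(e^{-s_2}-e^{-s_1})(\chi(s_2)-\chi(s_1)).$$

Along the arc, $\Pi F'd=-e^{-s}\Pi w$ and $(E-\Pi)d=-e^{-s}(E-\Pi)w$. Hence $\dot\chi=-e^s\langle F'd,d\rangle$, and $|\dot\chi|\le3\Lambda$ by (3.2). This proves the second inequality in (3.3). The first holds because the middle term equals $D(y,z-y)+D(z,y-z)$. $\square$

The next lemma is the central estimate. Its exponent is strictly larger than one.

LEMMA 3.2. *If $\tau\le\tau_0$, then every arc in $B(Q,\tau,\mu)$ has duration at most $C\tau^{1+1/m}$.*

*Proof.* Let $\tau<1$, and consider first an arc of duration $0<T\le\tau$. When parametrized by $r=e^{-s}$, arcs have the form $r\mapsto\Phi^{-1}(rw)$, so they form a tame family. By (T3), there is a subarc of duration $T_1\ge T/(2N)$ on which $\max\lambda\le N\min\lambda$. We work on this subarc.

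Let $K$ be the convex hull of all differences of its points. This set is compact and symmetric. Choose a basis $v_1,\dots,v_l\in K$ of $\operatorname{span}K$ whose determinant has the largest absolute value. By Cramer's rule, the associated coordinate functionals $\ell_i$ satisfy $|\ell_i|\le1$ on $K$.

By (T2), each function $\ell_i(x(s)-x(0))$ has at most $N$ intervals of monotonicity. On each of them it varies by at most one. Therefore

$$\int_0^{T_1}\sum_i|\ell_i(\dot x(s))|\,ds\le nN .$$

So at some point $x$ of the subarc, $\sum_i|\ell_i(d(x))|\le nN/T_1$. At this point,

$$v:=\frac{T_1}{2nN}\,d(x)\in\tfrac12K .$$

Let $y,z$ be points of the subarc. By (A3), $D(x,x-z)\le D(x,2(x-z))\le L\,D(x,z-x)$. Convexity of $D(x,\cdot)$ and (3.3) then give

$$D\big(x,\tfrac12(y-z)\big)\le\tfrac12D(x,y-x)+\tfrac12D(x,x-z)\le3LN\tau^2\lambda(x).$$

By convexity, the same bound holds on all of $\frac12K$, and in particular for $D(x,v)$.

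Put $\theta=2nN\tau/T_1\ge1$. Then $\theta v=\tau d(x)$, which lies in $S-S$ because $x+\tau d(x)\in S$. Since (2.2) fails at $2\tau$, we obtain from (A3) and (2.4) that

$$2(1-\sigma)\tau\lambda(x)<D(x,2\tau d(x))\le L^2\theta^mD(x,v)\le3L^3N\theta^m\tau^2\lambda(x).$$

Thus $\theta^m\ge c/\tau$, which gives $T\le2NT_1\le C\tau^{1+1/m}$.

Finally, choose $\tau_0<1$ with $C\tau_0^{1/m}<1$. For $\tau\le\tau_0$ there is then no arc of duration $\tau$, and hence no longer one. $\square$

LEMMA 3.3. *If $\mu\le\mu_0$, then every arc in $B(Q,\tau,\mu)$ has duration at most $C\mu^\kappa$.*

*Proof.* Let $\mu\le1/28$, and consider first an arc of duration $T\le1$ from $x$ to $z$. Put

$$P(s)=\langle F(x(s)),x(s)-\bar x\rangle,\qquad P_0=P(0)\ge\Delta(x)>0 .$$

Along the arc, $f$ has derivative $-\lambda<0$. Hence $\lambda\le\mu\Delta\le\mu P_0$ there. By (3.3),

$$\langle F(z)-F(x),z-x\rangle\le3T\mu P_0,$$

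$$\langle F(x),x-z\rangle=f(x)-f(z)+D(x,z-x)\le4T\mu P_0 .$$

Taking $y=\bar x$ in (3.1) gives $\langle F'd,x(s)-\bar x\rangle\le\lambda-P(s)$. Therefore $\dot P\le-P$, and $P(T)\le(1-T/2)P_0$. It follows that

$$\langle F(z)-F(x),\bar x-z\rangle=P_0-P(T)-\langle F(x),x-z\rangle\ge(\tfrac12-4\mu)TP_0 .$$

Set $v=\bar x-x$ and $\theta=28\mu$. The function $D(x,\cdot)$ is convex and nonnegative, and its gradient at $z-x$ is $F(z)-F(x)$. Consequently,

$$D(x,\theta v)\ge\langle F(z)-F(x),\ \theta(\bar x-z)-(1-\theta)(z-x)\rangle\ge(\tfrac\theta2-7\mu)TP_0=\tfrac\theta4TP_0 .$$

On the other hand, $D(x,v)=P_0-\Delta(x)\le P_0$, so (2.5) gives $D(x,\theta v)\le3\theta^{1+\kappa}P_0$. Hence $T\le12(28\mu)^\kappa$. For small $\mu$ this bound is less than one, which also excludes arcs with $T>1$. $\square$

We now convert short crossing times into expansion of volume. Put

$$\gamma=\min\{1/m,\kappa\},\qquad \delta=\frac{\gamma^2}{2(1+2\gamma)} .$$

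LEMMA 3.4. *For each piece $B=B(Q,\tau,\mu)$ there is a measurable function $J(x,u)$, defined for almost every $x\in B$ and polynomial in $u$ of degree at most $n$, such that*

$$|J(x,0)|\ge c\,(\tau\mu)^{-2\delta} \tag{3.4}$$

*and, for every Borel function $h\ge0$ on $S$,*

$$\int_B\int_{1-\varepsilon}^1|J(x,u)|\,h(x+u\tau d(x))\,du\,dx\le N\int_Sh(y)\,dy. \tag{3.5}$$

*Proof.* By (T1), $B$ differs from its interior by a null set. By Lemma 3.1, $d$ is $C^1$ on this interior. We take for $J$ the Jacobian determinant of one of two tame mappings into $S\times[0,1]$:

$$G_0(x,u)=(x+u\tau d(x),\,u),\qquad G_1(x,u)=(x+u\tau d(x),\,\psi(x)),$$

where $\psi$ is defined below. A point with nonzero Jacobian is isolated in its fiber, so by (T2) each fiber has at most $N$ such points. The area formula therefore gives (3.5) for either choice.

For $G_0$ we have $J(x,u)=\det(E+u\tau d'(x))$, so $J(x,0)=1$.

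To define $G_1$, suppose that all arcs in $B$ have duration at most $\eta\le1$. For $x$ in the interior of $B$, consider the connected component of the set $\{r>0\mid r\Phi(x)\in\Phi(B)\}$ that contains $1$. Let $r_-(x)<1<r_+(x)$ be its endpoints. Every compact subinterval of this component corresponds to an arc in $B$. Hence $r_+\le e^\eta r_-$, and $r_+-r_-\le2\eta$. Put

$$\psi(x)=\frac{1-r_-(x)}{r_+(x)-r_-(x)}\in(0,1).$$

These functions form a tame family as $\tau$ and $\mu$ vary. By (T1), each is $C^1$ on an open subset of full measure in $B$.

Along the arc through $x=x(0)$ we have $r_\pm(x(s))=e^sr_\pm(x)$, so that

$$\psi(x(s))=\frac{e^{-s}-r_-(x)}{r_+(x)-r_-(x)} .$$

Thus $|\psi'(x)d(x)|\ge1/(2\eta)$. The Jacobian of $G_1$ is

$$J(x,u)=\det\begin{pmatrix}E+u\tau d'(x)&\tau d(x)\\ \psi'(x)&0\end{pmatrix},$$

and therefore $|J(x,0)|=\tau|\psi'(x)d(x)|\ge\tau/(2\eta)$.

If $\tau\le\tau_0$, Lemma 3.2 allows $\eta=C\tau^{1+1/m}$, which gives $|J(x,0)|\ge c\tau^{-\gamma}$. If $\mu\le\mu_0$, Lemma 3.3 allows $\eta=C\mu^\kappa$, which gives $|J(x,0)|\ge c\tau\mu^{-\gamma}$. If $\tau>\tau_0$ or $\mu>\mu_0$, the corresponding bound holds for $G_0$, after decreasing $c$.

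Choose the mapping with the larger of these two bounds. Comparing the maximum with a weighted geometric mean, we obtain

$$|J(x,0)|\ge c\,(\tau^{-\gamma})^{\frac{1+\gamma}{1+2\gamma}}(\tau\mu^{-\gamma})^{\frac{\gamma}{1+2\gamma}}=c\,(\tau\mu)^{-2\delta}.\qquad\square$$

Estimate (3.4) concerns $u=0$, whereas the method uses $u$ near one. Randomness allows us to pass from one to the other.

LEMMA 3.5. *Let $J$ be a polynomial of degree at most $n$ with $J(0)\ne0$, and let $u$ be uniformly distributed in $[1-\varepsilon,1]$. Then*

$$\mathbb E\,|J(u)/J(0)|^{-1/(2n)}\le4/\sqrt\varepsilon .$$

*Proof.* Write $J(u)/J(0)=\prod_{i=1}^n(1-uz_i)$ with complex $z_i$, some of which may be zero. By Hölder's inequality, it suffices to prove that $\mathbb E|1-uz|^{-1/2}\le4/\sqrt\varepsilon$ for every $z$.

If $|z|\le1/2$, this expectation is at most $\sqrt2$. Otherwise $|1-uz|\ge\frac12|u-\operatorname{Re}(1/z)|$, and the expectation is at most

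$$\frac{\sqrt2}{\varepsilon}\int_{-\varepsilon/2}^{\varepsilon/2}|s|^{-1/2}\,ds=\frac4{\sqrt\varepsilon}.\qquad\square$$

We can now prove the general convergence result.

THEOREM 3.6. *Assume* (A1)–(A3)*, and let $x^0$ be uniformly distributed in $S$. Then the iterates* (2.3) *are well-defined with probability one. There exist $q\in(0,1)$ and $M>0$ such that, for each $k\ge1$, with probability at least $1-2^{-k}$ we have*

$$f(x^k)-f(\bar x)\le q^k\big(f(x^0)-f(\bar x)\big) \tag{3.6}$$

*and the first $k$ line searches make at most $Mk$ halvings in total. The constants depend only on $n,\sigma,\varepsilon,L,N$ and the number of faces of $\Omega$.*

*Consequently, for almost every fixed $x^0\in S$, the iterates converge R-linearly to $\bar x$ with probability one.*

*Proof.* For $x\in B(Q,\tau,\mu)$, put

$$\pi(x)=\tau\mu,\qquad w(x,u)=\pi(x)^\delta|J(x,u)|,\qquad x^+=x+u\tau d(x).$$

Multiply (3.5) by $(\tau\mu)^\delta/\varepsilon$ and sum over all pieces. If $n_\Omega$ is the number of faces, we obtain

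$$\int_S\mathbb E_u\big[w(x,u)h(x^+)\big]\,dx\le A\int_Sh(y)\,dy,\qquad A=\frac{Nn_\Omega}{\varepsilon(1-2^{-\delta})^2}. \tag{3.7}$$

We have $w>0$ for almost every $(x,u)$. Taking for $h$ the indicator of a null set, we see that if $x^k$ has an absolutely continuous distribution, then so does $x^{k+1}$. Hence, with probability one, all iterates lie in $U$, at points where $J$ is defined.

Write $\pi_i=\pi(x^i)$, $w_i=w(x^i,u_i)$ and $R_i=|J(x^i,u_i)/J(x^i,0)|$. All products and sums below run over $0\le i<k$. Applying (3.7) $k$ times, starting from $h=1$, gives the first of the following estimates. Lemma 3.5 and successive conditioning give the second:

$$\mathbb E\prod w_i\le A^k,\qquad \mathbb E\prod R_i^{-1/(2n)}\le(4/\sqrt\varepsilon)^k .$$

By (3.4), $\pi_i^{-\delta}\le w_i/(cR_i)$. Put $\beta=1/(2n+1)$, so that $\beta/(1-\beta)=1/(2n)$. Hölder's inequality yields

$$\mathbb E\prod\pi_i^{-\beta\delta}\le A_1^k,\qquad A_1=(A/c)^\beta(4/\sqrt\varepsilon)^{1-\beta}.$$

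Since $\pi_i\le1$, we have $A_1\ge1$. Set $M=(\beta\delta)^{-1}\log_2(2A_1)$. By Markov's inequality, with probability at least $1-2^{-k}$,

$$\prod\pi_i\ge2^{-Mk}. \tag{3.8}$$

Suppose that (3.8) holds. Since $t(x^i)\ge\pi_i$, the number of halvings is at most $Mk$. By the inequality of arithmetic and geometric means, $\sum\pi_i\ge k2^{-M}$. By (2.2) and the definition of the pieces,

$$\Delta(x^{i+1})\le\big(1-\tfrac12\sigma(1-\varepsilon)\pi_i\big)\Delta(x^i).$$

Hence (3.6) holds with $q=\exp\big(-\sigma(1-\varepsilon)2^{-M-1}\big)$.

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $x^0$ inequality (3.6) holds for all large $k$ with probability one. It remains to pass to the iterates. Optimality of $\bar x$ gives $\Delta(x)\ge D(\bar x,x-\bar x)$ on $S$. The set $S-S$ contains a closed ball centered at zero, and $D(\bar x,\cdot)$ has a positive minimum on its boundary. By (2.4) and boundedness of $S$, it follows that $\|x-\bar x\|^m\le C_f\Delta(x)$ on $S$, for a constant $C_f$ depending on the problem. Thus $\|x^k-\bar x\|=O(q^{k/m})$. $\square$

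REMARK 3.1. Suppose that $x^0$ has a density on $S$ bounded by $\Gamma$ times the uniform density. Then the probability of failure in Theorem 3.6 is at most $\Gamma2^{-k}$. In particular, any interior starting point can be used after an arbitrarily small uniformly distributed perturbation.

## 4. Regularity Conditions.

We next show that for analytic problems, (A2) and (A3) place no restriction on the singularity. The argument follows the estimates for convex functions of finite type in [1].

PROPOSITION 4.1. *If $f$ is analytic on $\mathbf R^n$ and satisfies* (A1)*, then* (A2) *holds, and* (A3) *holds for every level set $S$.*

*Proof.* Only (A3) needs proof. For $x\in S$ and a unit vector $\xi$, let $a_j(x,\xi)$, $j\ge2$, be the Taylor coefficients of $\varphi(r)=D(x,r\xi)$ at zero. By strict convexity and analyticity, they do not all vanish. By compactness, there is $l$ such that $\sum_{j=2}^l|a_j|$ is bounded away from zero, uniformly in $(x,\xi)$.

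Put $\omega(r)=\sum_{j=2}^l|a_j|r^j$. Then $r^{l+1}=o(\omega(r))$ uniformly as $r\downarrow0$. Since $\varphi$ is nonnegative and nondecreasing on $[0,r]$, Taylor's formula and equivalence of norms on polynomials of degree at most $l$ give

$$\varphi(r)=\max_{[0,r]}|\varphi|\ge c_l\,\omega(r)-O(r^{l+1}),\qquad \varphi(\pm2r)\le2^l\omega(r)+O(r^{l+1}),$$

with $c_l>0$. Thus $\varphi(\pm2r)/\varphi(r)$ is uniformly bounded for small $r>0$. For the remaining $r\le\operatorname{diam}S$, it is bounded by continuity and compactness. $\square$

THEOREM 4.2. *Let $F$ be the gradient of a convex analytic function on $\mathbf R^n$, and suppose that* (1.3) *has a solution. Assume that either*

(a) *$\Omega=\mathbf R^n$, or*

(b) *$F'$ is nonsingular at some point of $\mathbf R^n$.*

*Then for almost every $x^0\in\Omega$, with probability one, the iterates* (2.3) *are well-defined and converge R-linearly to a solution.*

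*Proof.* An analytic function that is affine on a segment is affine on the whole line through it. A finite convex function that is affine on a line is affine, with the same slope, on all parallel lines [24, Section 8].

In case (b), it follows that $f$ is strictly convex, since otherwise $F'$ would be singular everywhere. We apply Proposition 4.1 and Theorem 3.6 to a sequence of level sets exhausting $\Omega$.

In case (a), the same facts show that the solution set is an affine subspace $\bar x+V$, and that $f$ is invariant under translations along $V$. The case $V=\mathbf R^n$ is trivial. Otherwise, the restriction of $f$ to $V^\perp$ has a unique minimizer. It is therefore affine on no line, and so it is strictly convex. The least-norm Newton direction lies in $V^\perp$. Thus the $V$-component of the iterates stays fixed, and their $V^\perp$-component follows (2.3) for the restricted function. The conclusion follows from Proposition 4.1, Theorem 3.6 and Fubini's theorem. $\square$

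The rate cannot be superlinear in general. For $f(x)=x^4$, every step satisfies $|x^{k+1}|\ge\frac23|x^k|$.

EXAMPLE 4.1. Consider the NCP (1.2) for the potential of Example 2.1. Its solution is $\bar x=0$, both indices are degenerate, and $F'(\bar x)=0$. Hence neither $b$-regularity nor the quasi-regularity of [10] holds, since each requires linear independence of a family containing a zero vector. The natural residual $\min\{x,F(x)\}$ is $O(\rho^5)$ at $(\rho,0)$, so it provides no error bound with exponent greater than $1/5$. Nevertheless, Theorem 4.2(b) applies.

The regularity conditions just mentioned require neither symmetry nor monotonicity, and they lead to superlinear local methods. Theorem 4.2 does not replace those results. It gives a global guarantee for a class of problems in which no condition at the solution is needed.

## 5. Some Further Applications.

Every object in Section 3 is defined from $f$, $\Omega$, $f_0$ and the parameters of the method by first-order formulas. If these data range over one tame family, then (T2) and (T3) provide a single $N$ for all its members. If $L$ is also common to the family, then so are the constants in Theorem 3.6. We give two such families.

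### 5.1. Polynomial Problems.

THEOREM 5.1. *Let $f$ be a strictly convex polynomial of degree at most $\nu$, let $\Omega$ be defined by at most $l$ linear inequalities, and suppose that* (1.3) *is solvable. Then the conclusions of Theorem 3.6 hold for every level set $S$, with $q$ and $M$ depending only on $n,\nu,l,\sigma$ and $\varepsilon$.*

*Proof.* The data form a semialgebraic family, and $\Omega$ has at most $2^l$ nonempty faces. For any $x$ and $v$, the polynomial $\varphi(r)=D(x,rv)$ satisfies $\max_{[0,1]}|\varphi|=\varphi(1)$. Equivalence of norms gives $\varphi(\pm2)\le L\varphi(1)$, where $L$ depends only on $\nu$. $\square$

Thus a single rate is valid for regular, nearly singular and singular problems of a given size. No condition number enters.

### 5.2. Potentials That Are Not Twice Differentiable.

Consider

$$f(x)=g(x)+\sum_{i=1}^j\|A_ix-b_i\|^p,\qquad p>1, \tag{5.1}$$

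where $g$ is a convex polynomial of degree at most $\nu$. This class includes $\ell_p$ regression and piecewise linear finite element discretizations of the $p$-Laplace equation and its obstacle problem. Where a residual vanishes, the Hessian can degenerate if $p>2$ and can be unbounded if $p<2$. See [3] for recent modifications of Newton's method for singular $p$-Laplace equations.

THEOREM 5.2. *Let $f$ in* (5.1) *be strictly convex, let $\Omega$ be defined by at most $l$ linear inequalities, and suppose that* (1.3) *is solvable. Then the conclusions of Theorem 3.6 hold for every level set $S$, with $q$ and $M$ depending only on $n,\nu,j,p,l,\sigma$ and $\varepsilon$.*

*Proof.* The function $f$ is $C^1$. Each term of the sum is the power $p/2$ of a nonnegative quadratic polynomial, so the data form a tame family.

The inequality in (A3), when it holds for all $x$ and $v$, is preserved by affine substitutions and by sums. It holds for $g$ by the preceding proof. It therefore suffices to verify it for the Bregman distance $D(z,v)$ of $\|z\|^p$.

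The case $z=0$ is immediate. Otherwise, by homogeneity and rotational invariance, we may take $z=(1,0)$ and $v\in\mathbf R^2$. For small $v$, both $D(z,v)$ and $D(z,\pm2v)$ are comparable to $\|v\|^2$, since the Hessian at $z$ is positive definite. For large $v$, both are comparable to $\|v\|^p$. In between, their ratio is bounded by compactness. The resulting constant depends only on $p$. $\square$

## 6. Concluding Remarks.

For solvable equations with a convex analytic potential, exact Newton directions with slightly randomized Armijo steps converge linearly, with probability one and from almost every starting point. The same holds for complementarity problems with a strictly convex analytic potential. The method uses no estimate of the rank, no error bound and no regularization parameter.

Three questions remain open. The first is whether the deterministic Armijo rule has the same property. Our proof uses the random factor in Lemmas 3.4 and 3.5, and its constants deteriorate as $\varepsilon\to0$. The second is whether $1/(1-q)$ in Theorem 5.1 can be bounded by a polynomial in $n$ and $l$ for fixed degree. The third is whether an analogous result holds for monotone mappings without a potential, for which a substitute for the descent test (2.2) would be needed.
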